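# The Pólya Frequency Order of Closely Spaced Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proper finite location mixture of a Pólya frequency density has finite Pólya frequency order. This order tells how many derivatives of the Gauss kernel are needed before a count of zeros reveals the mixing. We find its sharp asymptotics when the weights are fixed and the locations are contracted by a factor $\delta\to0$. If the component has a Gaussian factor, the order is asymptotic to a constant times $\delta^{-2}$. If instead the poles of its moment generating function satisfy a power law on each half-line, with a common exponent $\kappa\in[1,2)$, the order is asymptotic to a constant times $\delta^{-\kappa}$. The constants are explicit minima over the complex zeros of the moment generating function of the mixing distribution. Two standard normal components at distance $\delta$ give $\pi^2/(4\delta^2)$, whatever their weights. For two equal weights, no Pólya frequency component of unit variance gives an asymptotically larger order.

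*Keywords:* location mixture, total positivity, Gauss kernel, Toda equations.

## 1 Introduction

This article concerns the location mixture

$$f_\delta(x)=\sum_{i=1}^k p_i\,g(x-\delta t_i),\qquad k\ge2,\quad t_1<\dots<t_k,\tag{1}$$

where the weights are positive and sum to one. A density $f$ is $PF_n$ if $\det\|f(x_i-y_j)\|_{i,j=1}^m\ge0$ for all $m\le n$ and all increasing sequences $x_i$, $y_j$. Write $\operatorname{ord}(f)$ for the supremum of these $n$.

Walther [14] models the component by $g\in PF_\infty$ and detects mixing from the oscillations of convolutions with two kernels, the Gauss kernel and its derivative. As a test of homogeneity his procedure checks the $PF_2$ condition, which is log-concavity. It cannot see mixtures that are log-concave, and two standard normals mix to such a density whenever their means are at most 2 apart, see [3]. Walther remarks that one could check $PF_n$ for larger $n$, and leaves open what this would gain. The gain is measured by the following question: *what is the order of the mixture (1) when its components are close together?*

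Schoenberg's representation [9] shows that the order is finite, but gives no estimate. The same representation underlies the identifiability of (1), see [1]. The closest quantitative result is Schoenberg's theorem [10] that the Laplace transform of a $PF_n$ density supported on an interval of length $l$ has no zeros with $|\operatorname{Im}s|<\pi n/l$. That is only a necessary condition, and it does not apply to (1), whose support is unbounded. For sequences, Katkova [6] obtains any prescribed order by multiplying a suitable generating function by a large exponential factor. The order has also been studied for individual kernels, see e.g. [12, 7]. For mixtures no asymptotic formula seems to be known, even for two normal components.

Section 2 gives such a formula, with the sharp constant, for a class of components that includes the normal, logistic and Gumbel densities. Section 3 compares the result with the bikernel approach and shows that for two equal weights the normal component is asymptotically least favorable in all of $PF_\infty$. Most proofs are deferred to section 4.

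## 2 The order of a mixture

Let $\varphi_h$ be the centered normal density with variance $h^2$. For smooth $f$ set $\tau_0:=1$ and

$$\tau_m(f):=\det\|(-1)^jf^{(i+j)}\|_{i,j=0}^{m-1}.$$

We use three classical facts, see [5].

**Lemma 1** *(a) If $\tau_1(f),\dots,\tau_n(f)$ are positive on $\mathbf R$, then $f\in PF_n$.*

*(b) If $f$ is a $PF_n$ density, then $\tau_m(\varphi_h\star f)>0$ for $m\le n$ and $h>0$.*

*(c) $PF_n$ is closed under convolution and pointwise limits.*

For (b), write $\varphi_h\star f=\varphi_{h/\sqrt2}\star f\star\varphi_{h/\sqrt2}$ and apply the composition formula. The minors of $f$ are then integrated against positive functions. They do not vanish almost everywhere, since translates of a density are linearly independent.

The lemma connects the order with kernel methods. A continuous density $f$ is $PF_n$ if and only if, for all $m\le n$ and $h>0$, every nontrivial combination

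$$\lambda_0\,\varphi_h\star f+\lambda_1\,\varphi_h'\star f+\dots+\lambda_{m-1}\,\varphi_h^{(m-1)}\star f\tag{2}$$

has fewer than $m$ zeros, counted with multiplicity. Indeed, the $\tau_m(\varphi_h\star f)$ are up to sign the Wronskians of these functions. So the condition on zeros holds exactly when none of them vanishes. In that case they are positive, because they are positive at $x=0$ for large $h$. For $m=2$, (2) is the bikernel function of [14]. Thus $\operatorname{ord}(f)+1$ is the number of kernels at which mixing first becomes visible.

By [9], the $PF_\infty$ densities are those with moment generating function

$$G(s)=e^{cs+\gamma s^2/2}\prod_a\frac{e^{-s/a}}{1-s/a},\qquad\gamma\ge0,\quad 0<\gamma+\sum_a a^{-2}<\infty.\tag{3}$$

The *poles* $a$ are real, nonzero and listed with multiplicity. The variance is $\gamma+\sum a^{-2}$. For $z=u+iv$ in the upper half-plane $\mathbf H$ define

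$$\theta_a(z):=\frac12\Big(1-\operatorname{sgn}(a)\frac{a-u}{|a-z|}\Big),\qquad T_g(z):=\frac{\gamma v^2}4+\sum_a\theta_a(z).$$

We consider two kinds of components, and for each the limit $\Theta(z):=\lim_{\delta\to0}\delta^\kappa T_g(z/\delta)$.

**(A)** $\gamma>0$. Here $\kappa:=2$ and $\Theta(z)=\gamma v^2/4$.

**(B)** $\gamma=0$, and the numbers of poles in $(0,r]$ and in $[-r,0)$ are $(c_\pm+o(1))r^\kappa$ as $r\to\infty$, where $0<\kappa<2$ and $c_++c_->0$. Here

$$\Theta(z)=\kappa\int_0^\infty\big(c_+\theta_a(z)+c_-\theta_{-a}(z)\big)a^{\kappa-1}\,da.$$

Let $\mu$ put mass $p_i$ at $t_i$, and let $M(s):=\sum p_ie^{t_is}$.

**Theorem 1** *Assume (A), or (B) with $\kappa\ge1$. Then for fixed $g$ and $\mu$,*

$$\lim_{\delta\to0}\ \delta^\kappa\operatorname{ord}(f_\delta)=\min\{\Theta(\zeta):\ \zeta\in\mathbf H,\ M(\zeta)=0\}.$$

*If all zeros of $M$ are purely imaginary, the same holds under (B) with $\kappa<1$.*

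The minimum is attained, positive and finite. This is because the zeros of $M$ form a nonempty discrete subset of a vertical strip, none is real, and $\Theta$ is positive and homogeneous of degree $\kappa$.

As an example take $p\,g(x)+(1-p)\,g(x-\delta)$. The zeros are $L+(2j+1)\pi i$, $j\in\mathbf Z$, where $L=\log(p/(1-p))$. For $\kappa=1$ the integral in (B) equals $\frac12c_+(|z|+u)+\frac12c_-(|z|-u)$. This gives:

| Component | Poles | $\Theta(z)$ | Asymptotic order |
|---|---|---|---|
| standard normal | none | $v^2/4$ | $\pi^2/(4\delta^2)$ |
| logistic | $\pm1,\pm2,\dots$ | $\lvert z\rvert$ | $\sqrt{L^2+\pi^2}/\delta$ |
| Gumbel, $e^{-x-e^{-x}}$ | $1,2,\dots$ | $(\lvert z\rvert+u)/2$ | $(L+\sqrt{L^2+\pi^2})/(2\delta)$ |

For general $\mu$, these three orders are governed by the largest zero-free horizontal strip, disc and parabolic region, respectively.

**Remarks:**

1. Rotate $z$ about the real axis in three-dimensional space. The resulting circle spans a cone with vertex $a$ that contains the origin, and $\theta_a(z)$ is the solid angle of this cone divided by $4\pi$. So each exponential factor of $g$ contributes a solid angle to the order.

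2. The multiplicities of the zeros play no role. In particular, no genericity assumption on $\mu$ is needed.

3. The restriction $\kappa\ge1$ enters only in the lower bound. The upper bound is a case of theorem 3 below, which allows $g$ to vary. Gamma components are not covered by theorem 1.

## 3 Comparison with the bikernel approach

Two kernels separate two standard normal components exactly when $\delta>2$. The order of this mixture is nonincreasing in $\delta$ by lemma 1(c), since decreasing $\delta$ amounts to a further Gaussian convolution. So by theorem 1, $n$ kernels have the threshold

$$\delta_n\sim\frac{\pi}{2\sqrt n}.$$

More generally, the smallest bandwidth at which $\varphi_h\star\mu$ is $PF_n$ is asymptotic to $2\sqrt n/\min\{\operatorname{Im}\zeta:\zeta\in\mathbf H,\,M(\zeta)=0\}$. This is the $PF_n$ counterpart of Silverman's critical bandwidth [11]. These are statements about the density. They do not address the sample size needed to estimate (2).

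A heuristic explains the constant. The determinant $\tau_m(g)$ is a Hankel determinant, and so has an associated tridiagonal matrix. For the standard normal, the part of this matrix near row $m$ has its spectrum on the segment between $x\pm2i\sqrt m$. Mixing multiplies $\tau_m$ by a determinant whose symbol is $M(\delta s)$ on that segment. Positivity should therefore persist until the segment reaches a zero, that is, until $2\delta\sqrt m=\pi$.

In practice $g$ is unknown. For equal weights, the next theorem shows that the number of kernels required for normal components is asymptotically enough for every component of the same variance.

**Theorem 2** *Let $\sigma>0$. As $\delta\to0$,*

$$\sup\Big\{\operatorname{ord}\big(\tfrac12g+\tfrac12g(\cdot-\delta)\big):\ g\in PF_\infty,\ \operatorname{Var}(g)\le\sigma^2\Big\}\sim\frac{\pi^2\sigma^2}{4\delta^2}.$$

## 4 Appendix

It is convenient to fix $\mu$ and let the component spread out. Let $N\to\infty$ along a sequence of real numbers, and let $g_N\in PF_\infty$. With $[a]$ denoting a unit point mass, define a measure on the circle $\mathbf R\cup\{\infty\}$ by

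$$\nu_N:=\frac1N\Big(\gamma_N[\infty]+\sum_a\frac{[a]}{1+a^2}\Big),$$

where the sum runs over the poles of $g_N$. We assume that

$$\nu_N\to\nu\ \text{ weakly for a finite measure }\nu\text{ with }\nu(\{0\})=0.\tag{4}$$

For $z\in\mathbf H$ set

$$\Theta(z):=\int(1+a^2)\theta_a(z)\,\nu(da),\qquad X(z):=\int\Big(\frac{(1+a^2)\operatorname{sgn}a}{|a-z|}-a\Big)\nu(da).$$

The integrands are bounded and continuous for $a\ne0$, with values $v^2/4$ and $u$ at $a=\infty$. Hence $\Theta=\lim T_{g_N}/N$. Also $\Theta(z)\to0=:\Theta(0)$ as $z\to0$.

Under (A) or (B), condition (4) holds for $N=\delta^{-\kappa}$ and $g_N(x)=\delta g(\delta x)$. The function $\Theta$ is then the one of section 2, and $\operatorname{ord}(f_\delta)=\operatorname{ord}(g_N\star\mu)$.

**Theorem 3** *Under (4), $\overline{\lim}\ \operatorname{ord}(g_N\star\mu)/N\le\Theta(\zeta)$ for every zero $\zeta\in\mathbf H$ of $M$.*

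Differentiating under the integrals gives

$$\Theta_v=\frac v2X_u,\qquad\Theta_u=-\frac v2X_v,\qquad u\Theta_u+v\Theta_v=\frac{v^2}2\int\frac{|a|(1+a^2)}{|a-z|^3}\,\nu(da).\tag{5}$$

So if $\nu\neq0$, then $\Theta$ increases along rays from the origin, and $\Psi:=(X,\Theta)$ is a local diffeomorphism on $\mathbf H$. The pair $X,\Theta$ is an axisymmetric potential with its stream function. The use of such potentials to solve the continuum Toda equation is due to Ward [15].

**Orthogonal polynomials.** Let $f$ be smooth with $\tau_m(f)>0$ in the range of indices considered. For fixed $x$, define a functional on polynomials in $s$ by $\mathcal L(P):=P(-d/dx)f(x)$. Its Hankel determinants are $(-1)^{m(m-1)/2}\tau_m$. Hence it has monic orthogonal polynomials $P_j(s;x)$, see [13]. With $\eta_j:=\tau_{j+1}/\tau_j$, they satisfy $\mathcal L(P_j^2)=(-1)^j\eta_j$ and

$$sP_j=P_{j+1}+b_jP_j-\rho_jP_{j-1},\qquad\rho_j=\eta_j/\eta_{j-1}>0\ \ (j\ge1),\quad\rho_0=0.$$

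We abbreviate this as $sP=JP$. Primes will denote derivatives in $x$. Differentiating $\mathcal L$ in $x$ multiplies its argument by $-s$. So the orthogonality relations yield $P_j'=-\rho_jP_{j-1}$, $\eta_j'=-b_j\eta_j$, and the classical Toda equations

$$b_j'=\rho_{j+1}-\rho_j,\qquad\rho_j'=\rho_j(b_{j-1}-b_j).\tag{6}$$

In particular $\rho_j=-(\log\tau_j)''$. The equations (6) remain valid if we put $b_j=\rho_j=0$ for $j<0$.

**Lemma 2** *Let $b_j$ and $\rho_j\ge0$, $j\in\mathbf Z$, be a uniformly bounded solution of (6) on $\mathbf R$. Then either all $\rho_j$ vanish and each $b_j$ is constant, or $\rho_j(x)=\rho>0$ and $b_j(x)=u$ for all $j$ and $x$.*

**Proof of lemma 2:** Set

$$e_j:=\rho_j(b_j-b_{j-1})^2+\tfrac12(\rho_{j+1}-\rho_j)^2+\tfrac12(\rho_j-\rho_{j-1})^2.$$

By (6), $e_j=\rho_j''+\frac12(\rho_{j+1}^2-2\rho_j^2+\rho_{j-1}^2)$. Multiply by $\chi(x/R,j/R)$, where $\chi\ge0$ is smooth, compactly supported and equal to 1 near the origin. Then integrate in $x$ and sum in $j$. Integrating and summing by parts twice gives a bound independent of $R$, so $\sum_j\int e_j<\infty$.

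Now do so only once. Both $|\rho_j'|$ and $|\rho_{j+1}^2-\rho_j^2|$ are at most $C\sqrt{e_j}$. By Cauchy–Schwarz, the result is at most a constant times the square root of the part of $\sum_j\int e_j$ on which the cutoff varies. This tends to 0 as $R\to\infty$. Hence $e_j\equiv0$, and (6) gives the claim. □

In lemmas 3 to 6 the component is in $PF_\infty$ and has $\gamma>0$, so that all its $\tau_m$ are positive by lemma 1(b). The identities (8) below are of the type introduced by Freud [4].

**Lemma 3** *For each pole $a$ there are functions $\Gamma_j$ with the sign of $a$, and functions $w_j$ with $w_0=0$ and $0<w_j<1$ for $j\ge1$, such that*

$$(a-b_j)\Gamma_j=1-w_j-w_{j+1},\qquad w_j(1-w_j)=\rho_j\Gamma_{j-1}\Gamma_j\quad(j\ge1\text{ in the latter}),\tag{7}$$

$$j=\gamma\rho_j+\sum_aw_j,\qquad x=c+\gamma b_j+\sum_a\Big(\Gamma_j-\frac1a\Big).\tag{8}$$

*Moreover $\Gamma_j=1/(R_j-\tilde R_j)$ and $w_{j+1}=-\tilde R_j\Gamma_j$, where $aR_j>0>a\tilde R_j$, and both $R_j$ and $\tilde R_j$ solve*

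$$y'=y^2-(a-b_j)y-\rho_{j+1}\quad\text{on }\mathbf R.\tag{9}$$

**Proof of lemma 3:** Fourier inversion gives

$$\mathcal L(P)=\frac1{2\pi i}\int_{i\mathbf R}P(s)G(s)e^{-sx}\,ds,$$

which extends $\mathcal L$ to rational functions with poles off the imaginary axis. Put $F_j:=\mathcal L(P_j/(a-s))$. Let $g^-$ and $g^+$ have the transforms $(1-s/a)G$ and $G/(1-s/a)$. Both are $PF_\infty$ densities with $\gamma>0$. Row operations in the determinantal formula for $P_j$ give

$$P_j(a)=a^j\,\frac{\tau_j(g^-)}{\tau_j(g)},\qquad aF_j=(-a)^{-j}\,\frac{\tau_{j+1}(g^+)}{\tau_j(g)}.$$

So $R_j:=P_{j+1}(a)/P_j(a)$ and $\tilde R_j:=F_{j+1}/F_j$ have the stated signs. Equation (9) follows from

$$P_j(a)'=(a-b_j)P_j(a)-P_{j+1}(a),\qquad P_{j+1}(a)'=-\rho_{j+1}P_j(a),$$

$$F_j'=-b_jF_j-F_{j+1},\qquad F_{j+1}'=-\rho_{j+1}F_j-aF_{j+1}.$$

By orthogonality, $\mathcal L(P_iP_j/(a-s))=P_i(a)F_j$ for $i\le j$, and $P_{j+1}(a)F_j-P_j(a)F_{j+1}=\mathcal L(P_j^2)$. Define $\Gamma_j$ and $w_{j+1}$ as in the statement. Then

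$$\Gamma_j=\frac{P_j(a)F_j}{\mathcal L(P_j^2)},\qquad w_{j+1}=-\frac{P_j(a)F_{j+1}}{\mathcal L(P_j^2)},\qquad1-w_{j+1}=\frac{P_{j+1}(a)F_j}{\mathcal L(P_j^2)}.$$

These formulas, the recurrence and $\mathcal L(P_j^2)=-\rho_j\mathcal L(P_{j-1}^2)$ give (7).

Finally, integration by parts in $s$ shows that

$$\mathcal L(\partial_sP)+\mathcal L\Big(P\cdot\Big[c-x+\gamma s+\sum_a\Big(\frac1{a-s}-\frac1a\Big)\Big]\Big)=0.$$

The series may be integrated termwise, as its terms are at most $|s|/a^2$ in modulus. The choices $P=P_jP_{j-1}$ and $P=P_j^2$ give (8). □

Let $\#(r)$ be the number of poles in $[-r,r]$.

**Lemma 4** *At every $x$ the following hold.*

*(a) If $(0,r]$ contains more than $2j+1$ poles, then $b_j<r$. If $[-r,0)$ does, then $b_j>-r$.*

*(b) If $|b_{j-1}|,|b_j|\le r$ and $\#(r)>6j$, then $\rho_j\le48r^2j/\#(r)$.*

*(c) If there are no negative poles, $b_i\ge-r$ and $\#(r)>6(2i+1)$, then $b_j\ge-2r$ for all $j$.*

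**Proof of lemma 4:** (a) By (7), each pole between 0 and $b_j$ has $w_j+w_{j+1}\ge1$. By (8), $\sum_a(w_j+w_{j+1})\le2j+1$.

(b) By (8), some pole in $[-r,r]$ has $w_{j-1}+w_j+w_{j+1}\le3j/\#(r)<1/2$. For this pole (7) gives $|\Gamma_{j-1}|,|\Gamma_j|\ge1/(4r)$, and then $\rho_j\le16r^2w_j$.

(c) Suppose $b_j<-2r$. By (7), $\Gamma_j\le1/(a+2r)$ and $\Gamma_i\ge(1-w_i-w_{i+1})/(a+r)$. Subtracting the second identity in (8) for the indices $i$ and $j$ gives the contradiction

$$0\ge\sum_a\frac r{(a+r)(a+2r)}-\frac{2i+1}r\ge\frac{\#(r)}{6r}-\frac{2i+1}r>0.\qquad\square$$

**Local limits.** Consider now the coefficients belonging to $g_N$, and set

$$z_j(x):=b_j(x)+2i\sqrt{\rho_j(x)}.$$

Call a sequence $(x_N,j_N)$ *tame* if, for some $K$ and some $r_N\to\infty$, we have $|z_j(x)|\le K$ whenever $j\le j_N+r_N$ and $|x-x_N|\le r_N$. By (6), the coefficients recentered at a tame sequence converge along a subsequence, locally uniformly with all derivatives. Lemma 2 describes the limit. In particular, if $z_{j_N}(x_N)\to z=u+iv\in\mathbf H$, then all recentered $b_j$ tend to $u$ and all recentered $\rho_j$ tend to $v^2/4$.

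**Lemma 5** *Assume (4), let $(x_N,j_N)$ be tame, and let $z_{j_N}(x_N)\to z\in\mathbf H\cup\{0\}$. Then $j_N/N\to\Theta(z)$. If $z\in\mathbf H$, then also $(x_N-\xi_N)/N\to X(z)$, where $\xi_N$ depends only on $g_N$.*

**Proof of lemma 5:** Write $j=j_N$. For large $|a|$, (7) gives $|\Gamma_i|\le1/(|a|-K)$ and $1-w_{i+1}\ge|a-b_i||\Gamma_i|$ at the indices $i$ near $j$. Hence $w_{i+1}=O(a^{-2})$. Inserting this in (7) again yields, uniformly in $N$,

$$w_{j+1}=\frac{\rho_{j+1}}{a^2}+O(|a|^{-3}),\qquad\Gamma_j=\frac1a+\frac{b_j}{a^2}+O(|a|^{-3}).$$

Next consider poles of a fixed sign that converge to a finite $a$. The coefficients of (9) converge locally uniformly, and the limiting equation has the equilibria $y_\pm=\frac12(a-u\pm|a-z|)$.

Let $v>0$, so that $y_-<0<y_+$. A solution of (9) that is positive on $\mathbf R$ must tend to $y_+$ at $x_N$. Indeed, if it started above $y_++\epsilon$ it would blow up in bounded time, and if it started below $y_+-\epsilon$ it would become negative. Reversing $x$ shows that a negative solution tends to $y_-$. Therefore $w_{j+1}$ and $\Gamma_j$ differ by $o(1)$ from $\theta_a(z)$ and $\operatorname{sgn}(a)/|a-z|$, uniformly over bounded poles.

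If $z=0$ and $a\ne0$, the blow-up argument gives $\tilde R_j\to0$, and $\Gamma_j$ is bounded by (7). So $w_{j+1}\to0$. Poles near 0 are negligible in this case, since $w_{j+1}\le1$ and $\nu(\{0\})=0$.

Now divide (8) by $N$ and use (4), with $\xi_N:=c_N-\sum_a1/(a+a^3)$. □

**Lemma 6** *Let $\mu_1$ be a real signed measure of compact support, with transform $M_1$ and $M_1(0)>0$. Let $(x_N,m_N)$ be tame. Suppose that $M_1$ has no zero in the closed triangle with vertices $0,z,\bar z$ whenever $z$ is a limit point of $z_{j_N}(x_N)$ with $0\le j_N\le m_N$. Then for large $N$, at $x_N$, we have $\tau_m(g_N\star\mu_1)>0$ for $m\le m_N$. Further, the ratios $\eta_m(g_N\star\mu_1)/\eta_m(g_N)$, $m<m_N$, lie between two positive constants.*

**Proof of lemma 6:** The polynomials $\hat P_j:=P_j/\sqrt{\eta_j}$ satisfy

$$\hat P_j'=\tfrac12b_j\hat P_j-\sqrt{\rho_j}\,\hat P_{j-1}.\tag{10}$$

Let $\Phi_t$ be the lower triangular $m\times m$ matrix that propagates this system from $x_N-t$ to $x_N$, and let $E:=\operatorname{diag}((-1)^j)$. The functional of $g_N\star\mu_1$ at $x_N$ is the $\mu_1$-average of the functionals of $g_N$ at $x_N-t$. Taking Gram determinants gives

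$$\frac{\tau_m(g_N\star\mu_1)}{\tau_m(g_N)}=\det A_m^1,\qquad A_m^\alpha:=\int\Phi_{\alpha t}\,E\,\Phi_{\alpha t}^{T}E\ \mu_1(dt).\tag{11}$$

By tameness and (10), the $(i,l)$ entry of $A_m^\alpha$ is at most $C^{1+|i-l|}/|i-l|!$ in modulus, for $\alpha\in[0,1]$ and $m\le m_N$.

We claim that these matrices have uniformly bounded inverses on $\ell^\infty$ for large $N$. The argument is the limit operator method of [8]. If the claim fails, there are vectors $y$ of norm one with $A_m^\alpha y\to0$, where $m$ and $\alpha$ may depend on $N$. Recenter at an index $j_N$ with $|y_{j_N}|=1$. Pass to a subsequence along which $\alpha$, the entries of $y$ and the local coefficients converge, and let $z=u+iv$ be the limit of $z_{j_N}(x_N)$.

If $v=0$, the limiting matrix is diagonal with central entry $M_1(\alpha u)\ne0$, a contradiction. If $v>0$, then $j_N\to\infty$. With $(Sy)_j:=y_{j+1}$, the matrices $\Phi_t$ and $E\Phi_t^TE$ tend to $e^{t(u-vS^{-1})/2}$ and $e^{t(u+vS)/2}$. So a nonzero bounded sequence is annihilated by the Toeplitz operator, on $\mathbf Z$ or on a left half-line, with symbol

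$$\phi\mapsto M_1\big(\alpha(u+iv\sin\phi)\big).$$

This symbol is smooth and has no zeros. Its winding number is zero because it retraces its path. By the theorems of Wiener and Krein such an operator is invertible on $\ell^\infty$, see [2]. This proves the claim.

Since $A_m^0=M_1(0)I$, continuity in $\alpha$ gives $\det A_m^1>0$. The ratio in the lemma is $\det A_{m+1}^1/\det A_m^1$. It is a Schur complement, and its reciprocal is an entry of $(A_{m+1}^1)^{-1}$. So both are bounded. □

**Proof of theorem 3:** Suppose that $\operatorname{ord}(g_N\star\mu)\ge\beta N$ along a subsequence, where $\beta>\Theta(\zeta)$. We shall construct a continuous branch of a square root around its branch point.

*Step 1: Reduction.* Convolve $g_N$ with a normal density of variance $\epsilon N$ and with $\lceil4\beta N\rceil$ Laplace densities having poles $\pm r$. This does not decrease the order, preserves (4), and raises $\Theta(\zeta)$ by $O(\epsilon+r^{-2})$. Fix $\epsilon$, $r$ and $\beta'$ so that the new function satisfies $\Theta(\zeta)<\beta'<\beta$.

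Now $f:=g_N\star\mu$ has $\tau_m(f)>0$ for $m\le\beta N$, by lemma 1(b). By lemma 4(a,b) there is $K\ge|\zeta|$ such that $|z_j(x)|\le K$ for all $x$ and all $j\le\beta N$. By (8), also $\rho_j\le j/(\epsilon N)$.

*Step 2: Dividing out the zeros.* Let $Q(s)=\prod_{l=1}^q(s-\zeta_l)$ collect the zeros of $M$ in $|s|\le K$, with multiplicity. It is real and $q$ is even. By the Paley–Wiener theorem, $M_1:=M/Q$ is the transform of a real signed measure $\mu_1$ of compact support. Put $f_1:=g_N\star\mu_1$, so that $f=Q(-d/dx)f_1$.

Fix $\beta''\in(\beta',\beta)$. Lemma 6 applies to $\mu_1$ along every sequence $x_N$. Thus, for $j\le\beta''N$ and all $x$, we have $\tau_j(f_1)>0$, and $\pi_j:=\eta_j(f_1)/\eta_j(g_N)$ lies between positive constants. Hence $\rho_j(f_1)=\rho_j\pi_j/\pi_{j-1}$ is bounded, and so is $(\log\pi_j)''$ by (6). As $\log\pi_j$ is bounded, so is $(\log\pi_j)'=b_j-b_j(f_1)$.

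Suppose $j_N\le\beta'N$ and $z_{j_N}(x_N)\to z\in\mathbf H$. By lemma 2, any local limit of the coefficients of $f_1$ is constant. The limit of $\log\pi_j(x)$ is then affine in $(j,x)$ and bounded, hence constant. Therefore $f_1$ has the same local limit as $g_N$, namely $b_j\equiv u$ and $\rho_j\equiv\rho:=v^2/4$.

*Step 3: Local form of the connection coefficients.* In this step $P_j,J$ refer to $f_1$ and $\tilde P_j,\tilde J$ refer to $f$. Orthogonality gives Christoffel's relation

$$Q\tilde P_j=\sum_{i=0}^qc_{j,i}P_{j+i},\qquad c_{j,q}=1,\qquad c_{j,0}=\eta_j(f)/\eta_j(f_1).\tag{12}$$

Writing this as $Q\tilde P=CP$, we have $CJ=\tilde JC$. Put $\ell_j(y;x):=\sum_ic_{j,i}(x)y^i$. For $z\in\mathbf H$, let $\mathcal R(z)$ be the finite set of polynomials $\prod_{l=1}^q(y-y_l)$ in which each $y_l$ is one of the roots of

$$y^2-(\zeta_l-u)y-v^2/4=0.\tag{13}$$

*Claim.* If $j_N\le\beta'N$ and $z_{j_N}(x_N)\to z\in\mathbf H$, then along a subsequence $\ell_{j_N}(\cdot;x_N)$ and $\ell_{j_N+1}(\cdot;x_N)$ converge to the same element of $\mathcal R(z)$.

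To see this, reduce $P_j(\cdot;x)$ modulo $Q$. The $q$ coefficients of the remainder are arrays $y=(y_j(x))$. Let $V_N$ be their span, and let $W_j$ be the $q\times q$ determinant of their values at the indices $j,\dots,j+q-1$. Then $W_0=1$, and (12) gives $W_{j+1}=c_{j,0}W_j$. Hence $W_j=\tau_j(f)/\tau_j(f_1)>0$.

The operator $J$ acts on $V_N$ with characteristic polynomial $Q$, and every $y\in V_N$ satisfies

$$Cy=0,\qquad Q(J)y=0,\qquad y_j'=-\rho_j(f_1)\,y_{j-1}.$$

Recenter at $(x_N,j_N)$. The recurrence $Q(J)y=0$ has order $2q$, and its extreme coefficients have nonzero limits. So $y$ is determined by $(y_0(0),\dots,y_{2q-1}(0))$, through linear equations with convergent coefficients. Choose a basis of $V_N$ for which these vectors are orthonormal, oriented so that $W_j$ is only multiplied by a positive constant. Along a subsequence it converges, locally uniformly with derivatives, to a basis of a $q$-dimensional space $V$. On $V$, the operator $J=S+u-\rho S^{-1}$ has characteristic polynomial $Q$, and $y_j'=-\rho y_{j-1}$. We keep the notation $W_j\ge0$ for the limiting determinants.

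In the limit every $y_j$ solves one and the same differential equation with constant coefficients. Up to a constant factor, $W_j$ is the Wronskian of the components with index $j+q-1$. These components are linearly independent: if one component of $y\in V$ vanishes identically, then so do all lower ones, and hence all of them by the recurrence. So all $W_j$ are nonzero elements of one finite-dimensional, translation invariant space $\mathcal E$ of entire functions.

Before the limit, $(\log W_j)''=\rho_j(f_1)-\rho_j(f)\le\rho_j(f_1)$. So in the limit $e^{-\rho x^2/2}W_j$ is log-concave. A nonzero entire function that is nonnegative and log-concave on $\mathbf R$ has no real zero. The nonnegative $W\in\mathcal E$ of norm one for which $e^{-\rho x^2/2}W$ is log-concave form a compact set, and this set is translation invariant up to normalization. It follows that $W_j>0$, and that $(\log W_j)'$ and $(\log W_j)''$ are bounded uniformly in $j$ and $x$.

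Consequently the coefficients of $f$ converge to the bounded solution

$$\tilde\rho_j=\rho-(\log W_j)''=\rho\,\frac{W_{j+1}W_{j-1}}{W_j^2}>0,\qquad\tilde b_j=u-\Big(\log\frac{W_{j+1}}{W_j}\Big)'$$

of (6). By lemma 2 it is constant. Since $(\log W_j)'$ is bounded in $x$ and $j$, the constants are $\rho$ and $u$.

As $W_j>0$, Cramer's rule shows that $C$ converges too, and its limit commutes with $S-\rho S^{-1}$. Comparing diagonals from the top down shows that a banded matrix with this property has constant diagonals. So at $x=0$ the limit is $\ell(S)$ for a monic polynomial $\ell$ of degree $q$, with $\ell(0)=W_1/W_0>0$. Its kernel has dimension $q$, and therefore equals $V$ evaluated at $x=0$. If $y_1,\dots,y_q$ are the roots of $\ell$, the eigenvalues of $J$ on this kernel are $y_l+u-\rho/y_l$. They must be the $\zeta_l$, which is (13). This proves the claim.

*Step 4: A starting point.* Choose $\epsilon_1\in(0,\beta')$ so that $M$ has no zero with $|s|\le K$ and $|\operatorname{Im}s|\le2\sqrt{2\epsilon_1/\epsilon}$. Lemma 6 applied to $\mu$, together with step 2, gives $c_{j,0}(x)\ge c_0>0$ for $j\le\epsilon_1N$ and all $x$.

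Let $0<\epsilon_2<\epsilon_1$ and $j_N:=\lfloor\epsilon_2N\rfloor$. The function $\eta_{j_N}(g_N)=g_N\rho_1\cdots\rho_{j_N}$ is positive and vanishes at infinity. So it has a maximum at some $x_N$, and there $b_{j_N}=0$. Along a subsequence, $z_{j_N}(x_N)\to z_0=iv_0$ with $v_0\le2\sqrt{\epsilon_2/\epsilon}$. Lemma 5 gives $\Theta(z_0)=\epsilon_2$, whence $v_0>0$.

As $\epsilon_2\to0$, the two roots of (13) at $z_0$ tend to $\zeta_l$ and $0$. Fix $\epsilon_2$ so small that an element of $\mathcal R(z_0)$ with constant term at least $c_0$ must use the larger root for every $l$.

*Step 5: Monodromy.* The open set $\{z\in\mathbf H:\Theta(z)<\beta'\}$ contains a half-disc about 0, and by (5) it is connected. It contains $z_0$ and $\zeta$. Choose in it a loop $\omega:[0,1]\to\mathbf H$ based at $z_0$ that avoids the zeros of $Q$ and winds once around $\zeta$. Define the closed path

$$(x(t),j(t)):=(x_N,j_N)+N\big(\Psi(\omega(t))-\Psi(z_0)\big),$$

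and extend $z_j$ and $\ell_j$ to real $j$ by linear interpolation.

Then $z_{j(t)}(x(t))\to\omega(t)$ uniformly in $t$. Indeed, this holds at $t=0$. For small $r'>0$, the closed discs of radius $r'$ about the points of the loop lie in $\mathbf H$, and $\Psi$ is injective on each. Suppose the distance reached $r'$ for infinitely many $N$. Then lemma 5 would give $t^*$ and $z^*$ with $|z^*-\omega(t^*)|=r'$ and $\Psi(z^*)=\Psi(\omega(t^*))$, which is impossible.

By step 3, the distance from $\ell_{j(t)}(\cdot;x(t))$ to $\mathcal R(\omega(t))$ tends to zero uniformly. The discriminant of (13) is $(\zeta_l-z)(\zeta_l-\bar z)$, and distinct values of $\zeta_l$ have no root in common. So the elements of $\mathcal R(z)$ vary continuously and stay distinct along the loop. For large $N$ the continuous path $\ell_{j(t)}(\cdot;x(t))$ must therefore follow one branch, and that branch returns to its starting value.

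By step 4, this branch starts with the larger root for every copy of $\zeta$. But $\zeta-z$ winds once around 0 while $\zeta-\bar z$ stays in $\mathbf H$. So the two roots belonging to $\zeta$ are exchanged, and the branch ends at a different polynomial. This is the desired contradiction. □

**Proof of theorem 1:** The upper bound is theorem 3. For the lower bound, let $\beta>0$ be smaller than the minimum in the theorem. Suppose that $\operatorname{ord}(g_N\star\mu)<\lfloor\beta N\rfloor$ along a sequence.

By lemma 1(c), this remains true if factors of $g$ are deleted. Under (A), keep only the centered Gaussian factor. Under (B) we may assume $c_+>0$ after a reflection. If $c_-=0$, delete all negative poles. Still under (B), convolve $g_N$ with a normal density of variance at most 1, so small that the order stays below $\lfloor\beta N\rfloor$. This too is possible by lemma 1(c). None of these operations changes $\nu$. By lemma 1(a) there are $x_N$ and $m_N\le\beta N$ with

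$$\tau_{m_N}(g_N\star\mu)(x_N)\le0.\tag{14}$$

*The tame case.* Suppose $(x_N,m_N)$ is tame. By lemma 5, each limit point $z\in\mathbf H$ as in lemma 6 has $\Theta(z)\le\beta$. We check that its triangle contains no zero of $M$.

By (5), $\Theta$ increases along rays. It is also nondecreasing in $v$. This is clear under (A). Under (B) with $\kappa\ge1$ it follows from

$$\partial_v\int_0^\infty\theta_a(z)a^{\kappa-1}da=\frac v2\int_0^\infty\frac{a-u}{|a-z|^3}\,a^{\kappa-1}da\ge0$$

and its mirror image. The inequality holds because the fraction is odd about $a=u$, while $a^{\kappa-1}1_{\{a>0\}}$ is nondecreasing. Hence $\Theta\le\beta$ on the upper half of the triangle, so it contains no zero.

If all zeros are purely imaginary, the triangle can contain one only when $u=0$, and then monotonicity along rays suffices for every $\kappa$. Real limit points cause no difficulty, as $M>0$ on $\mathbf R$. So lemma 6 contradicts (14).

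*The remaining case.* If $c_+,c_->0$, then every sequence $(x_N,m_N)$ is tame by lemma 4(a,b). Otherwise we show that, along a subsequence and possibly after a reflection, either the sequence is tame or

$$\tfrac12\max_{j\le m_N}b_j(x)+\max_{j\le m_N}\sqrt{\rho_j(x)}\to-\infty\tag{15}$$

uniformly for bounded $|x-x_N|$. Under (A) this is clear from $b_j=x/(\gamma N)$ and $\rho_j=j/(\gamma N)$.

If there are no negative poles, fix $r_0$ with $\#(r_0)>6(4\beta N+1)$ for large $N$, and set $r(x):=\max(r_0,-b_0(x))$. For $j\le2\beta N$, lemma 4 gives

$$-2r(x)\le b_j(x)<r_0,\qquad\rho_j(x)\le\frac{192\,r(x)^2j}{\#(2r(x))}.$$

Since $b_0'=\rho_1$, the function $1/r$ is Lipschitz with constant $O(1/N)$. So if $r(x_N)$ is bounded, the sequence is tame. If $r(x_N)\to\infty$, then $r(x)\to\infty$ uniformly for bounded $|x-x_N|$. There $\#(2r(x))/N\to\infty$, so that $\sqrt{\rho_j}=o(r(x))$. Also $b_i\le-r(x)/2$ for all $i\le m_N$, by lemma 4(c) applied with $j=0$. This gives (15).

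Finally, translate $\mu$ so that $t_1=0$. By (10) and (15), the Euclidean operator norm of $\Phi_t$ tends to zero for each $t>0$. The algebraic identity (11), applied to $\mu$, then has $A_{m_N}^1=p_1I+o(1)$ in operator norm. Its determinant is positive, contradicting (14). □

**Proof of theorem 2:** The normal density with variance $\sigma^2$ gives the lower bound, by theorem 1. For the upper bound, take any sequence $\delta\to0$ and any admissible components depending on $\delta$. Rescale them by $1/\delta$ and put $N=\delta^{-2}$, so that $\gamma_N+\sum a^{-2}\le\sigma^2N$.

Then $\nu_N$ has mass at most $\sigma^2$, and $\nu_N([-r,r])\le r^2\sigma^2$. So every subsequence has a further subsequence satisfying (4). The function $M(s)=(1+e^s)/2$ vanishes at $i\pi$, and

$$\theta_a(i\pi)=\tfrac12\big(1-(1+\pi^2/a^2)^{-1/2}\big)\le\frac{\pi^2}{4a^2}.$$

Hence $\Theta(i\pi)\le\pi^2\sigma^2/4$, and the assertion follows from theorem 3. □
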